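\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Var}{Var}

\title{On the Capacity of the Dither-Quantized Gaussian Channel:\\ Elementary Proofs of Koch's Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short, self-contained proofs of Koch's theorems on the power-limited Gaussian channel followed by an infinite-level uniform quantizer of step size $\Delta$, with a uniform dither known to the receiver. The loss in capacity caused by the quantizer is shown to be at most $\frac12\log(1+\Delta^2/(12\sigma^2))$, and the capacity itself to be at most $2\sqrt{\sP}/\Delta$, where $\sP$ is the average power and $\sigma^2$ the noise variance. These bounds give the high- and low-resolution limits. A single two-sided inequality then gives the slope of capacity at zero power. The slope is $1/(2\sigma^2)$ without a peak constraint, and it is half the Fisher information of the equivalent noise for every fixed, finite peak-to-average-power ratio of at least one. The proofs use only calculus and basic properties of entropy. They need neither a general weak-signal expansion, nor the formula for capacity per unit cost, nor bounds on the $Q$-function's tail.
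\end{abstract}

\section{Introduction}
\label{sec:intro}

We revisit the discrete-time Gaussian channel whose receiver sees the output only through a dithered uniform quantizer. Our purpose is to derive its behavior at high resolution, at low resolution, and at low signal-to-noise ratio (SNR) from a few elementary inequalities.

Output quantization models the analog-to-digital converter of a digital receiver, and its cost depends on the signaling. A sign quantizer multiplies the low-SNR capacity by $2/\pi$ (see, e.g., \cite{singh}), whereas asymmetric 1-bit quantizers lose nothing to first order if rare, large inputs are permitted \cite{kochlapidoth}. A uniform quantizer with a known uniform dither is easier to analyze, because it acts as additive uniform noise \cite{schuchman}, \cite{zamirfeder}.

Koch \cite{koch} (see also \cite{kochisit}) proved four theorems and two corollaries about the resulting channel, using a different tool for each theorem. The high-resolution limit is taken from an entropy-continuity argument of Linder and Zamir \cite{linderzamir}. The low-resolution limit comes from a duality bound with a two-parameter output density, followed by three successive limits. The low-SNR slope without a peak constraint is obtained from Verd\'u's formula for capacity per unit cost \cite{verdu}, an auxiliary threshold quantizer, and bounds on the $Q$-function. The slope for a finite peak-to-average-power ratio takes the most work. It rests on the weak-signal theorem of \cite{ibragimov}, \cite{prelov}, whose six regularity conditions have to be verified, and its limits in $\Delta$ call for further integral estimates.

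Several later works concern the same noise. Rapp, Dawson, and Goyal \cite{rapp} use its Fisher information in an estimation problem. Atrsaei, Sarkiss, and Wigger \cite{atrsaei} bound the capacity by means of the entropy power inequality and the Gaussian maximum-entropy property. Zhang \cite{zhang} determines the average-power-limited capacity for purely uniform noise, which is an upper bound on the capacity considered here, in terms of a theta series with an implicitly defined parameter. We are not aware of an earlier simplification of the proofs in \cite{koch}.

We prove all six statements of \cite{koch} and keep their numbering. The main simplification comes from the boundedness of the dither. It implies that the logarithm of the noise density differs from a parabola by a function whose first two derivatives are bounded. This one fact takes the place of the six regularity conditions and of the tail estimates. The remaining error term in the mutual information is transferred by data processing to the unquantized channel, where an exact second-moment computation bounds it. Both low-SNR slopes then follow from one inequality (Lemma~\ref{lem:sandwich}), and both low-resolution limits from another (Lemma~\ref{lem:entropy}).

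The individual devices are known. Comparing the output distribution with that of the zero input, and signaling with a rarely used symbol, are the basis of \cite{verdu}. Related weak-signal expansions for a fixed input shape appear in \cite[App.~II]{gsv} and \cite{rioul}. Output densities with a flat center and decaying tails are used in \cite{koch} and \cite{thangaraj}. The derivatives of the log-density are given by Tweedie's formula and the Hatsell--Nolte identity (see \cite{dytso}), and the second-moment computation is standard in hypothesis testing \cite{ingster}. Inequality \eqref{eq:hamilton} is a special case of Hamilton's gradient estimate for the heat equation \cite{hamilton}. Our contribution is the way these devices are combined, and we derive each of them where it is needed.

Section~\ref{sec:model} fixes the model and notation. Section~\ref{sec:capacity} treats capacity at fixed power, and Section~\ref{sec:lowsnr} treats its slope at zero power. Section~\ref{sec:conclusion} reviews what the proofs use. The additive-noise representation is proved in the appendix.

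\section{Channel Model and Capacity}
\label{sec:model}

Let $\sigma,\Delta>0$. Let the real input $X$, the noise $N\sim\mathcal N(0,\sigma^2)$, and the dither $U$ be independent, with $U$ uniform on $(-\Delta/2,\Delta/2]$. The channel is memoryless, and at each use the receiver observes $U$ and
\[
Y=\left\lfloor\frac{X+N+U}{\Delta}\right\rfloor .
\]
For $0<\sP<\infty$ and $0<\sA\le\infty$, the capacities with and without the quantizer are
\[
C_\Delta(\sP,\sA)=\sup I(X;Y|U),\qquad C(\sP,\sA)=\sup I(X;X+N),
\]
where both suprema run over inputs with $\E[X^2]\le\sP$ and $|X|\le\sA$ almost surely. Logarithms are natural. The \emph{low-SNR asymptotic capacities}, without a peak constraint and with peak-to-average-power ratio $\sK$, are
\[
\dot C_\Delta^{(\infty)}(0)=\lim_{\sP\downarrow0}\frac{C_\Delta(\sP,\infty)}{\sP},
\qquad
\dot C_\Delta^{(\sK)}(0)=\lim_{\sP\downarrow0}\frac{C_\Delta(\sP,\sqrt{\sK\sP})}{\sP}.
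\]
The existence of these limits is part of what we prove.

Put $Z=N+U$. Appendix~\ref{app:noise} shows that
\begin{equation}
\label{eq:additive}
I(X;Y|U)=I(X;X+Z),
\end{equation}
so we work with the additive channel from now on. With $Q$ denoting the standard Gaussian tail probability, $Z$ has the density
\[
f(z)=\frac1\Delta\left[Q\Bigl(\frac{z-\Delta/2}{\sigma}\Bigr)-Q\Bigl(\frac{z+\Delta/2}{\sigma}\Bigr)\right].
\]
This function is smooth and even, and $0<f\le1/\Delta$. Its derivative is $1/\Delta$ times the difference of two Gaussian densities, and so vanishes at $\pm\infty$. The Fisher information of $Z$ is
\begin{equation}
\label{eq:J}
J_\Delta=\int_{-\infty}^\infty\frac{f'(z)^2}{f(z)}\dd z
=\frac{1}{2\pi\sigma^2\Delta}\int_{-\infty}^\infty
\frac{\Bigl[e^{-\frac{(z-\Delta/2)^2}{2\sigma^2}}-e^{-\frac{(z+\Delta/2)^2}{2\sigma^2}}\Bigr]^2}
{Q\bigl(\frac{z-\Delta/2}{\sigma}\bigr)-Q\bigl(\frac{z+\Delta/2}{\sigma}\bigr)}\dd z .
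\end{equation}

We write $P_V$ for the law of $V$, $h$ for differential entropy, and $D(\cdot\|\cdot)$ for relative entropy. We use the following textbook facts \cite{cover}.
\begin{itemize}
\item Relative entropy is nonnegative. Hence $h(V)\le-\E[\log r(V)]$ for every density $r$, and in particular $h(V)\le\frac12\log(2\pi e\Var V)$.
\item Adding independent noise to a channel output cannot increase mutual information. Adding the same independent noise to two random variables cannot increase the relative entropy between their laws. We refer to both facts as data processing.
\item Adding independent noise cannot decrease differential entropy.
\end{itemize}
Every differential entropy below is finite, since it belongs to a bounded density with finite second moment.

Dividing $X,N,U,\Delta,\sA$ by $\sigma$ and $\sP$ by $\sigma^2$ leaves $\sK$ and all mutual informations unchanged. It multiplies $J_\Delta$ and both low-SNR asymptotic capacities by $\sigma^2$. We may therefore take $\sigma=1$ in any proof.

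\section{Channel Capacity}
\label{sec:capacity}

In this section the power constraints are fixed and $\Delta$ varies. Each of the two limits follows from an explicit bound.

\subsection{Main Results}

\begin{theorem}
\label{thm:high}
For every input with $\E[X^2]<\infty$,
\begin{equation}
\label{eq:high}
0\le I(X;X+N)-I(X;X+Z)\le\frac12\log\Bigl(1+\frac{\Delta^2}{12\sigma^2}\Bigr).
\end{equation}
In particular, $I(X;X+Z)\to I(X;X+N)$ as $\Delta\downarrow0$.
\end{theorem}

\begin{proof}
The first inequality is data processing. The difference in \eqref{eq:high} equals
\[
\bigl[h(X+N)-h(X+N+U)\bigr]+\bigl[h(Z)-h(N)\bigr].
\]
The first bracket is at most zero. For the second, use $h(Z)\le\frac12\log\bigl(2\pi e(\sigma^2+\Delta^2/12)\bigr)$ and $h(N)=\frac12\log(2\pi e\sigma^2)$.
\end{proof}

\begin{corollary}
\label{cor:high}
For all $0<\sP<\infty$ and $0<\sA\le\infty$, we have $\lim_{\Delta\downarrow0}C_\Delta(\sP,\sA)=C(\sP,\sA)$.
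\end{corollary}

\begin{proof}
The bounds in \eqref{eq:high} do not depend on the input, so they also hold for $C(\sP,\sA)-C_\Delta(\sP,\sA)$.
\end{proof}

\begin{theorem}
\label{thm:low}
For all $0<\sP<\infty$ and $0<\sA\le\infty$,
\[
C_\Delta(\sP,\sA)\le\frac{2\sqrt{\sP}}{\Delta}.
\]
In particular, $C_\Delta(\sP,\sA)\to0$ as $\Delta\to\infty$.
\end{theorem}

\begin{proof}
See Section~\ref{sec:prooflow}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}
\label{sec:prooflow}

A small perturbation adds little entropy to a wide uniform random variable.

\begin{lemma}
\label{lem:entropy}
If $V$ is independent of $U$ and $\E[V^2]\le\rho^2$ with $0<\rho<\infty$, then
\[
h(V+U)\le\log\Delta+\frac{2\rho}{\Delta}.
\]
\end{lemma}

\begin{proof}
Let $g(y)=(|y|-\Delta/2)^+$, where $t^+=\max\{t,0\}$. For $v\ge0$ we have $g(v+U)=(v-(\Delta/2-U))^+$, and $\Delta/2-U$ is uniform on $[0,\Delta)$. By symmetry, for every real $v$,
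\[
\E[g(v+U)]=\frac1\Delta\int_0^\Delta(|v|-t)^+\dd t\le\frac{v^2}{2\Delta}.
\]
Since $r(y)=e^{-2g(y)/\rho}/(\Delta+\rho)$ is a probability density,
\[
h(V+U)\le-\E[\log r(V+U)]\le\log(\Delta+\rho)+\frac2\rho\cdot\frac{\rho^2}{2\Delta}\le\log\Delta+\frac{2\rho}{\Delta}.\qedhere
\]
\end{proof}

If $\E[X^2]\le\sP$, then data processing and Lemma~\ref{lem:entropy} give
\[
I(X;X+Z)\le I(X;X+U)=h(X+U)-\log\Delta\le\frac{2\sqrt{\sP}}{\Delta}.
\]
This proves Theorem~\ref{thm:low}.\qed

\section{Low-SNR Asymptotic Capacity}
\label{sec:lowsnr}

We now fix $\Delta$ and let the power vanish. The two slopes turn out to be the limits of one function, $D(P_{x+Z}\|P_Z)/x^2$, at infinity and at zero.

\subsection{Main Results}

\begin{theorem}
\label{thm:nopeak}
For every $\Delta>0$,
\[
\dot C_\Delta^{(\infty)}(0)=\frac1{2\sigma^2}.
\]
\end{theorem}

\begin{theorem}
\label{thm:peak}
For every $\Delta>0$ and $1\le\sK<\infty$,
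\[
\dot C_\Delta^{(\sK)}(0)=\frac{J_\Delta}{2},
\]
where $J_\Delta$ is given by \eqref{eq:J}. For $0<\sK<1$ the value is $\sK J_\Delta/2$.
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:nopeak} and \ref{thm:peak}]
See Section~\ref{sec:proofslopes}.
\end{proof}

The condition $\sK\ge1$, natural for a peak-to-average ratio, is left implicit in \cite{koch}. The last sentence of Theorem~\ref{thm:peak} shows that it is needed for the formula stated there.

\begin{corollary}
\label{cor:slope}
For every $\Delta>0$ and $1\le\sK<\infty$,
\begin{equation}
\label{eq:slopebounds}
\frac1{2\sigma^2}\Bigl(1-\frac{\Delta^2}{4\sigma^2}\Bigr)\le\dot C_\Delta^{(\sK)}(0)\le\min\Bigl\{\frac1{2\sigma^2},\frac2{\sigma\Delta}\Bigr\}.
\end{equation}
Consequently,
\[
\text{i)}\quad\lim_{\Delta\downarrow0}\dot C_\Delta^{(\sK)}(0)=\frac1{2\sigma^2},
\qquad\qquad
\text{ii)}\quad\lim_{\Delta\to\infty}\dot C_\Delta^{(\sK)}(0)=0.
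\]
\end{corollary}

\begin{proof}
See Section~\ref{sec:proofcor}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:nopeak} and \ref{thm:peak}}
\label{sec:proofslopes}

Take $\sigma=1$. Let $\psi=-\log f$ and
\[
d(x)=D(P_{x+Z}\|P_Z)=\E[\psi(x+Z)-\psi(Z)].
\]
We first describe $d$, and then bound capacity in terms of it.

\begin{lemma}
\label{lem:d}
The Fisher information $J_\Delta$ is finite, and
\[
\frac12-\frac{\Delta}{2|x|}\le\frac{d(x)}{x^2}\le\frac12\quad(x\neq0),
\qquad\qquad
\lim_{x\to0}\frac{d(x)}{x^2}=\frac{J_\Delta}2 .
\]
\end{lemma}

\begin{proof}
Since $f(z)=(2\pi)^{-1/2}\,\E[e^{-(z-U)^2/2}]$, we have
\[
\psi(z)=\tfrac12\log(2\pi)+\tfrac12z^2-\log\E\bigl[e^{zU-U^2/2}\bigr].
\]
As $U$ is bounded, we may differentiate under the expectation. The conditional law of $U$ given $Z=z$ is proportional to $e^{zu-u^2/2}P_U(\mathrm du)$, so $\psi'(z)=z-\E[U|Z=z]$ and $\psi''(z)=1-\Var(U|Z=z)$. Because $|U|\le\Delta/2$,
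\begin{equation}
\label{eq:psi}
|\psi'(z)-z|\le\frac\Delta2,\qquad 1-\frac{\Delta^2}4\le\psi''(z)\le1 .
\end{equation}
By \eqref{eq:psi}, $\E[Z^2]<\infty$, and dominated convergence, $d$ is finite and twice continuously differentiable, with
\[
d'(x)=\E[\psi'(x+Z)]\ge x-\frac\Delta2,\qquad d''(x)=\E[\psi''(x+Z)]\le1 .
\]
Moreover, $d$ is even, so $d(0)=d'(0)=0$. Integrating the two inequalities from $0$ to $|x|$ gives the bounds on $d(x)/x^2$. Taylor's theorem gives $d(x)/x^2\to d''(0)/2$ as $x\to0$. Finally, $f\psi'=-f'$ vanishes at $\pm\infty$, so integration by parts yields
\begin{equation}
\label{eq:Jpsi}
d''(0)=\E[\psi''(Z)]=-\int_{-\infty}^\infty f'(z)\psi'(z)\dd z=\E[\psi'(Z)^2]=J_\Delta .
\end{equation}
This identifies the limit and shows that $J_\Delta$ is finite.
\end{proof}

\begin{lemma}
\label{lem:sandwich}
For every real $a$ with $\sqrt{\sP}\le a\le\sA$,
\begin{equation}
\label{eq:sandwich}
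\frac{d(a)}{a^2}-\sP\,\frac{\cosh(a^2)-1}{a^4}\le\frac{C_\Delta(\sP,\sA)}{\sP}\le\sup_{0<|x|\le\sA}\frac{d(x)}{x^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\E[X^2]\le\sP$ and $|X|\le\sA$. By \eqref{eq:psi}, $\E[\psi(X+Z)]$ is finite. Subtracting $D(P_{X+Z}\|P_Z)=\E[\psi(X+Z)]-h(X+Z)$ from $\E[d(X)]=\E[\psi(X+Z)]-h(Z)$ gives
\begin{equation}
\label{eq:decomp}
I(X;X+Z)=\E[d(X)]-D(P_{X+Z}\|P_Z).
\end{equation}
Dropping the last term proves the upper bound.

For the lower bound, put $p=\sP/a^2\le1$. Let $X$ take each of the values $\pm a$ with probability $p/2$, and the value $0$ otherwise. This input meets both constraints, and $\E[d(X)]=p\,d(a)$. The density of $P_{X+N}$ with respect to $P_N$ is $L(y)=\E[e^{Xy-X^2/2}]$. Let $X'$ be a copy of $X$ that is independent of $(X,N)$. Since $\E[e^{tN}]=e^{t^2/2}$,
\[
\E[L(N)^2]=\E\bigl[e^{(X+X')N-(X^2+X'^2)/2}\bigr]=\E\bigl[e^{XX'}\bigr]=1+p^2\bigl(\cosh(a^2)-1\bigr).
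\]
Data processing, $\log L\le L-1$, and $\E[L(N)]=1$ now give
\[
D(P_{X+Z}\|P_Z)\le D(P_{X+N}\|P_N)=\E[L(N)\log L(N)]\le p^2\bigl(\cosh(a^2)-1\bigr).
\]
Insert this in \eqref{eq:decomp} and divide by $\sP$.
\end{proof}

To prove Theorem~\ref{thm:nopeak}, take $\sA=\infty$, fix $a>0$, and let $\sP\downarrow0$ in \eqref{eq:sandwich}. By Lemma~\ref{lem:d},
\[
\frac12-\frac\Delta{2a}\le\liminf_{\sP\downarrow0}\frac{C_\Delta(\sP,\infty)}{\sP}\le\limsup_{\sP\downarrow0}\frac{C_\Delta(\sP,\infty)}{\sP}\le\frac12 .
\]
Now let $a\to\infty$.\qed

\medskip
To prove Theorem~\ref{thm:peak} for $\sK\ge1$, take $\sA=\sqrt{\sK\sP}$ and $a=\sqrt{\sP}$. Then \eqref{eq:sandwich} reads
\[
\frac{d(\sqrt{\sP})}{\sP}-\frac{\cosh\sP-1}{\sP}\le\frac{C_\Delta(\sP,\sqrt{\sK\sP})}{\sP}\le\sup_{0<|x|\le\sqrt{\sK\sP}}\frac{d(x)}{x^2}.
\]
By Lemma~\ref{lem:d}, both bounds tend to $J_\Delta/2$ as $\sP\downarrow0$. If $\sK<1$, the peak constraint forces $\E[X^2]\le\sK\sP$. Hence $C_\Delta(\sP,\sqrt{\sK\sP})=C_\Delta(\sK\sP,\sqrt{\sK\sP})$, and the case of ratio one gives the slope $\sK J_\Delta/2$.\qed

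\subsection{Proof of Corollary~\ref{cor:slope}}
\label{sec:proofcor}

We keep $\sigma=1$. By Theorem~\ref{thm:peak}, it is enough to bound $J_\Delta$.

\subsubsection{Part i)}
By \eqref{eq:Jpsi} we have $J_\Delta=\E[\psi''(Z)]$, so \eqref{eq:psi} gives $1-\Delta^2/4\le J_\Delta\le1$.

\subsubsection{Part ii)}
Since $f\le1/\Delta$ and $\psi''\le1$, we have $\log\Delta\le\psi(z+t)\le\psi(z)+t\psi'(z)+t^2/2$ for all $z$ and $t$. The choice $t=-\psi'(z)$ gives
\begin{equation}
\label{eq:hamilton}
\tfrac12\psi'(z)^2\le\psi(z)-\log\Delta .
\end{equation}
Average over $Z$, and use \eqref{eq:Jpsi} and Lemma~\ref{lem:entropy} with $V=N$ and $\rho=1$:
\[
\frac{J_\Delta}2\le h(N+U)-\log\Delta\le\frac2\Delta .
\]
Together with Part~i), this proves \eqref{eq:slopebounds} and hence both limits.\qed

\section{Conclusion}
\label{sec:conclusion}

We have recovered the four theorems and two corollaries of \cite{koch}, with an explicit bound behind each limit in $\Delta$. The proofs also show what each result depends on. The high-resolution limit of capacity uses only the variance of the quantization noise. The two low-SNR slopes use its boundedness and symmetry, which keep the log-density of the total noise close to a parabola. The flatness of its density is needed only at low resolution, where Lemma~\ref{lem:entropy} bounds both the capacity and the Fisher information by a multiple of $1/\Delta$.

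\appendix

\section{Quantization Noise}
\label{app:noise}

We prove \eqref{eq:additive} by the classical subtractive-dither argument \cite{schuchman}, \cite{zamirfeder}. Let $T=\Delta Y+\Delta/2-U$. Since $0\le\Delta/2-U<\Delta$, we have $Y=\lfloor T/\Delta\rfloor$, so $T$ and $(Y,U)$ determine each other. Furthermore,
\[
T-(X+N)=\frac\Delta2-\bigl((X+N+U)\bmod\Delta\bigr).
\]
Given $(X,N)$, the sum $X+N+U$ is uniform on an interval of length $\Delta$, so its residue is uniform on $[0,\Delta)$. Thus $T-(X+N)$ is independent of $(X,N)$ and distributed as $U$. It follows that $(X,T)$ has the law of $(X,X+Z)$. As $X$ and $U$ are independent,
\[
I(X;Y|U)=I(X;Y,U)=I(X;T)=I(X;X+Z).
\]

\end{document}
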